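# Quantum Memory Cost of the Sample-Complexity Hierarchy in Learning Quantum Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance MMD-$k$ between two ensembles of $N$ pure states can be estimated from $\Theta(N^{1-1/k})$ labeled samples. The known protocol with this rate keeps polynomially many samples in quantum memory while it waits for labels to repeat. We determine how much quantum memory is actually needed. For fixed $k\ge2$ and fixed small error, a learner whose quantum memory has the size of $S\ge1$ samples has worst-case sample complexity $N^{1-1/k}\exp[\Theta(\min\{\log N,\log^3N/S^2\})]$, up to constant factors. In particular, $\Theta(\log^{3/2}N)$ registers are necessary and sufficient for the optimal rate at every order $k\ge 2$. The upper bound is independent of the dimension and uses a binary tree of quantum reference frames built from the samples themselves. The lower bound covers arbitrary adaptive protocols with unlimited classical memory, already for states of $O(\log N)$ qubits.

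## I. Introduction

Comparing two ensembles of quantum states is a basic step in training quantum generative models. The data arrive as single copies with random classical labels, and the learner cannot ask for a particular label again. Properties beyond the average state are therefore visible only through labels that happen to repeat.

Yao, Li, Chen and Zhuang [1] turned this observation into a hierarchy. Their distance MMD-$k$ compares $k$-th moment operators and has sample complexity $\Theta(N^{1-1/k})$, the waiting time for a $k$-fold label collision. Their optimal protocol stores up to $\Theta(N^{1-1/k})$ samples, because it cannot foresee which labels will collide. They also analyze immediate SWAP tests on incoming pairs, which use $O(N^{2-2/k})$ samples.

This raises a question about the hierarchy itself. How many samples must be held coherently to attain it? A learner that stores a small fraction of the stream will usually have discarded the early copies in each collision. A learner that measures each sample on its own obtains almost no information in high dimension. One might therefore expect polynomial memory to be unavoidable.

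**Our contributions.** We show that the answer is $\Theta(\log^{3/2}N)$ registers for every fixed $k\ge2$. More generally, we determine the full tradeoff between memory and samples, up to constants in the exponent of the overhead.

The protocol measures each sample on arrival against a small quantum reference frame. Frames are repeatedly created from fresh samples, compared, and discarded. Arranging the comparisons in a binary tree expresses all outcomes in one common, unknown basis. Collisions can then be found afterwards in the classical record.

The matching lower bound assumes nothing about how the memory is used. We show that bounded memory restricts the Fourier spectrum of the outcome probabilities. We then prove an $L^1$ inequality for trigonometric polynomials with such a spectrum.

**Related works.** *Estimation for ensembles.* Bao, Fang, Nakata and Wang [2] estimate frame potentials from labeled single copies by storing the frequently occurring states. Du et al. [3] prove sample lower bounds for nonlinear ensemble properties. These results concern the number of samples rather than the least sufficient memory. Our hard instance adapts the equatorial states of [1].

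*Learning with limited quantum memory.* Separations and tradeoffs are known for tasks such as purity estimation [4,5], where the relevant memories hold at most one copy. Here the threshold lies at a growing number of copies and is caused by the random labels. We use a partial-transposition argument familiar from data hiding [6]. We also use the fact that one pretty good measurement decodes many coordinates simultaneously [7,8].

*Reference frames.* A single reference frame that is reused degrades after a number of measurements quadratic in its size [9]. Our protocol uses each frame state only once. Its components are Heisenberg-limited frame states [10,11], density-matrix exponentiation [12,13], and classical shadows [14,15].

*Continual counting and harmonic analysis.* The tree is inspired by the binary mechanism for private continual counting [16,17]. Its error $\log^{3/2}$ was recently proved optimal [18,19]. Those results concern classical mechanisms, and our proof does not use them. The use of analytic multipliers in our Fourier inequality goes back to McGehee, Pigno and Smith [20].

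## II. Preliminary: Quantum Ensembles and MMD-$k$

We consider uniform ensembles $\mathcal E_1,\mathcal E_2$, each consisting of $N$ unknown pure states in $\mathbb C^d$ with labels in $[N]$. A sample is a uniformly random label together with one copy of the corresponding state.

**Definition II.1 (MMD-$k$ [1]).** Let $\bar F^{(k)}(\mathcal E_a,\mathcal E_b)=\mathbb E_{\psi\sim\mathcal E_a,\phi\sim\mathcal E_b}|\langle\psi|\phi\rangle|^{2k}$. Then
$$
\mathcal D^{(k)}(\mathcal E_1,\mathcal E_2)=\bar F^{(k)}(\mathcal E_1,\mathcal E_1)+\bar F^{(k)}(\mathcal E_2,\mathcal E_2)-2\bar F^{(k)}(\mathcal E_1,\mathcal E_2).
$$

The self term $\bar F^{(k)}(\mathcal E,\mathcal E)$ is the frame potential of $\mathcal E$.

Throughout, we fix $k\ge2$, an additive error $0<\epsilon\le4^{-k-2}$ and a failure probability $\delta\in(0,1/2)$. The upper bounds hold for every fixed $\epsilon>0$. Positive constants $c,C$, including implicit ones, depend only on $k,\epsilon,\delta$ and may change from line to line.

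## III. Sampling and Measurement Setup

**Definition III.1 (Sample complexity with $S$ registers).** An $S$-register protocol keeps an unlimited classical record and a quantum memory of dimension at most $d^S$. In each round it chooses an ensemble and receives one sample. It applies an arbitrary instrument to the sample and the memory, appends the label and the outcome to the record, and retains a new quantum memory of dimension at most $d^S$. All choices may depend on the record, and the instrument may also depend on the new label.

We write $M_k(N,d,S)$ for the least number of rounds with which such a protocol estimates $\mathcal D^{(k)}$ to error $\epsilon$, with failure probability at most $\delta$, for every pair of ensembles.

The memory consists of $S\log_2d$ arbitrary qubits. It may hold compressed or entangled encodings of many samples, and ancillas count toward it. Instruments have finitely many outcomes. The continuous outcomes used below can be rounded with arbitrarily small effect on the estimate.

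## IV. Sample Complexity of MMD-$k$ with Bounded Quantum Memory

### A. The memory–sample tradeoff

The cost of bounded memory is governed by
$$
\Delta(N,S):=\min\Big\{\log N,\ \frac{\log^3N}{S^2}\Big\}.
$$

**Theorem IV.1 (General lower bound with bounded memory).** For all sufficiently large $N$, all $d\ge N^5$ and all $S\ge1$,
$$
M_k(N,d,S)\ge c\,N^{1-1/k}\,e^{c\Delta(N,S)}.
$$

The proof is in Appendix A. The hard states have the form $(|0\rangle+e^{i\theta}|\beta\rangle)/\sqrt2$, where the unknown vector $|\beta\rangle$ is common to all labels. To use a collision, the learner must have retained phase information about its first copy. We show that in a long window of fresh labels, the coherence retained about a typical sample is $O(e^{-c\Delta})$.

**Theorem IV.2 (Upper bound with bounded memory).** For all $N,d\ge2$ and $S\ge1$,
$$
M_k(N,d,S)\le C\,N^{1-1/k}\,e^{C\Delta(N,S)}.
$$

The protocol is analyzed in Appendix B and has three parts.

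1. At fixed accuracy, only an unknown subspace $V$ of constant dimension matters. It is spanned by the leading eigenvectors of the average state.
2. From fresh samples, the learner prepares a *hub*: a few quantum *tokens* that all encode the same random basis of $V$. Two tokens of $O(R)$ registers reveal the rotation between their bases with mean squared error $O(R^{-2})$.
3. A hub is placed at each node of a binary tree of depth $L=\Theta(\log N)$, and adjacent hubs are compared. At each leaf, one sample is measured relative to the local basis.

A depth-first traversal stores $S=O(RL)$ registers. Referring a measurement to the root basis shrinks its signal by a known factor $\exp[-O(1+L/R^2)]$. This factor is constant for $R\approx\sqrt L$, which explains the exponent $3/2$.

### B. Memory thresholds

The two theorems immediately give two thresholds.

**Corollary IV.3 (Memory needed for the hierarchy).** Let $d\ge N^5$ and $S=S(N)\ge1$. Then:

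1. $M_k(N,d,S)=O(N^{1-1/k})$ if and only if $S=\Omega(\log^{3/2}N)$.
2. $M_k(N,d,S)=N^{1-1/k+o(1)}$ if and only if $S/\log N\to\infty$.

For $n$-qubit states with $n\ge5\log_2N$, the least quantum memory that attains the optimal rate is therefore $\Theta(n\log^{3/2}N)$ qubits. The proofs give the same statements for estimating the frame potential of one ensemble.

Some polynomial lower bound on the dimension is necessary in Theorem IV.1.

**Proposition IV.4 (Low dimension).** Without quantum memory, $M_k(N,d,0)=O(N^{1-1/k}+d)$.

The proof is at the end of Appendix B.

## V. Conclusion and Discussion

Attaining the MMD-$k$ hierarchy does not require storing the colliding samples. It suffices to maintain a consistent reference frame over the time between them. The memory required is $\Theta(\log^{3/2}N)$ registers, exponentially less than storing the stream.

We have not matched the constants in the exponent or optimized the dependence on $k$ and $\epsilon$, and we have not studied gate complexity. For $1\le S=O(\log N)$ and $d\ge N^5$, our bounds place the sample complexity between $\Omega(N^{1-1/k+c})$ and $O(N)$. It remains open whether $S=o(\log N)$ forces $N^{1-o(1)}$ samples, which would collapse all orders $k\ge2$ to one exponent.

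## Appendix A: Proof of Theorem IV.1: general lower bound

Integrals over phases use normalized Haar measure.

### 1. Construction of the two hypotheses

Draw independent uniform phases $\beta_1,\dots,\beta_{d-1}$ on the unit circle, and set
$$
|\beta\rangle=\frac1{\sqrt{d-1}}\sum_{i=1}^{d-1}\beta_i|i\rangle,\qquad
|\psi_\theta\rangle=\frac{|0\rangle+e^{i\theta}|\beta\rangle}{\sqrt2}.
$$
Let $\mathcal E_1$ consist of $|1\rangle,\dots,|N\rangle$. Let $\mathcal E_2$ consist of $|\psi_{\varphi_1}\rangle,\dots,|\psi_{\varphi_N}\rangle$, where the $\varphi_j$ are independent with density $1+u\cos k\varphi$ and $u\in[0,1]$. These states are almost surely distinct. The two hypotheses are $u=0$ and $u=1$.

Expanding $|\langle\psi_\theta|\psi_{\theta'}\rangle|^{2k}=\cos^{2k}((\theta-\theta')/2)$ gives
$$
\mathcal D^{(k)}=\frac1N-\frac{2}{(2d-2)^k}+4^{-k}\sum_{|m|\le k}\binom{2k}{k+m}\Big|\frac1N\sum_je^{im\varphi_j}\Big|^2 .
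$$
As $N\to\infty$, this converges in probability to $4^{-k}[\binom{2k}k+u^2/2]$. The limits for the two hypotheses differ by more than $2\epsilon$.

Take a successful protocol with $M$ rounds. Let $A(u)$ be the probability that its estimate exceeds the midpoint of the two limits. Then
$$
A(1)-A(0)\ge1-2\delta-o(1).\tag{A1}
$$
Since $\mathcal E_1$ is known, rounds that use it can be simulated inside the neighboring instruments. We may thus assume that all $M$ samples come from $\mathcal E_2$.

For a sequence of phases $\theta=(\theta_1,\dots,\theta_M)$, define
$$
\mathcal R(\theta)=\mathbb E_\beta\bigotimes_{t=1}^M|\psi_{\theta_t}\rangle\langle\psi_{\theta_t}|=\sum_{h\in\{-1,0,1\}^M}\mathcal R_h\,e^{ih\cdot\theta}.
$$
Let $\mathcal R_{m,j}(\theta)$ be the sum of the terms with $h_1+\dots+h_m=j$. In the next two lemmas we assume $M\le N$.

### 2. Bounded memory suppresses high frequencies

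**Lemma A.1.** Fix the labels. Let $\Lambda$ be the channel that runs the first $m'\ge m$ rounds, keeping the record, the memory and all later samples. Then
$$
\|\Lambda(\mathcal R_{m,j}(\theta))\|_1\le d^{\,S-|j|/4}.
$$

*Proof.* By taking adjoints, assume $j\ge0$. Let $\mathsf T$ denote transposition of the samples after position $m$. Then $\mathcal R^{\mathsf T}=\mathbb E_\beta|\Psi\rangle\langle\Psi|$, where $\Psi$ is the product of the samples with those after $m$ complex conjugated.

Expand $\Psi$ in strings $x\in\{0,\dots,d-1\}^M$. For $i\ge1$, let $a_i$ count the symbol $i$ in the first $m$ positions and let $b_i$ count it in the rest. The amplitude of $x$ depends on $\beta$ through the factor $\prod_i\beta_i^{a_i-b_i}$. Let $\Psi_{\chi,p}$ be the component, at $\beta_i\equiv1$, with $a-b=\chi$ and $\sum_ia_i=p$. Averaging over $\beta$ gives
$$
\mathcal R_{m,j}^{\mathsf T}=\sum_{\chi,p}|\Psi_{\chi,p+j}\rangle\langle\Psi_{\chi,p}|.
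$$

We have $\sum_ia_i=\sum_i\max(\chi_i,0)+\sum_i\min(a_i,b_i)$. If $\Psi_{\chi,p}\ne0$, every string in $\Psi_{\chi,p+j}$ therefore has $\sum_i\min(a_i,b_i)\ge j$. Such a string contains $j$ disjoint pairs of equal nonzero symbols.

Under the squared amplitudes, the symbols are independent, and each is uniform when conditioned to be nonzero. By a union bound, these strings have total weight at most $(M^2/(d-1))^j\le d^{-j/2}$. Cauchy–Schwarz gives $\|\mathcal R_{m,j}^{\mathsf T}\|_1\le d^{-j/4}$.

The first $m$ rounds commute with $\mathsf T$ and contract the trace norm. Their output is block diagonal in the record. In each block, transposing the later samples has the same effect on the trace norm as transposing the memory. This multiplies the norm by at most $d^S$, the diamond norm of transposition in dimension $d^S$. The remaining rounds contract the norm again. ∎

### 3. Loss of coherence in a window

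Consider a window of positions $m_0+1,\dots,m_0+T$, where $T=4^L\le N^{1/8}$. Fix the labels up to the end of the window and all phases outside it. Let $\Lambda$ run the protocol to the end of the window. Regard $\Omega=\Lambda(\mathcal R(\theta))$ as a function of the window phases $\vartheta_1,\dots,\vartheta_T$, and put
$$
\Omega_s=\int e^{-i\vartheta_s}\,\Omega\,d\vartheta .
$$

**Lemma A.2.** $\displaystyle \frac1T\sum_{s=1}^T\|\Omega_s\|_1\le C\exp\big(-c\min\{L,L^3/S^2\}\big).$

*Proof.* Make the Haar-preserving change of variables $e^{i\vartheta_s}=e_s(z):=z_sz_{s+1}\cdots z_T$. Set $J=8S+8$, and let $\Omega^{(t)}$ collect the terms of $\Omega$ in which the exponent of $z_t$ exceeds $J$.

For the term indexed by $h$, that exponent is $j_1-j_0$, where $j_0$ and $j_1$ are the prefix sums of $h$ at $m_0$ and $m_0+t$. At most $3NT$ pairs $(j_0,j_1)$ contribute to $\Omega^{(t)}$, and each has $\max(|j_0|,|j_1|)>J/2$.

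The component of $\mathcal R$ belonging to one pair is a Fourier coefficient of $\mathcal R_{m_0,j_0}$, and also of $\mathcal R_{m_0+t,j_1}$. It is therefore an average of unimodular multiples of the values of either function. Lemma A.1 gives
$$
\|\Omega^{(t)}(z)\|_1\le3NT\,d^{\,S-J/8}=3NT/d .
$$

Let $\bar\Omega=\int\Omega\,dz$. Its support contains that of every $\Omega(z)$. On this support, the operators $E(z')=\bar\Omega^{-1/2}\Omega(z')\bar\Omega^{-1/2}$ form a POVM. The trigonometric polynomials $f_{z'}(z)=\operatorname{Tr}[E(z')\Omega(z)]$ therefore satisfy
$$
\int\|f_{z'}\|_1\,dz'=1,\qquad\int\|f^{(t)}_{z'}\|_1\,dz'\le3NT/d .
$$
Hölder's inequality and $\|\bar\Omega^{1/4}\|_4=1$ give
$$
\|\Omega_s\|_1^2\le\|\bar\Omega^{-1/4}\Omega_s\bar\Omega^{-1/4}\|_2^2=\int e_s(z')\Big(\int f_{z'}\,\overline{e_s}\,dz\Big)dz'.
$$
Apply Lemma C.1 to each $f_{z'}$, bound the maximum in it by a sum, and integrate over $z'$:
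$$
\frac1T\sum_s\|\Omega_s\|_1^2\le e^{-c\min\{L,L^3/J^2\}}+3NT^4/d .
$$
The last term is at most $3/T$, and $J\le16S$. Cauchy–Schwarz finishes the proof. ∎

### 4. From coherence loss to the sample bound

For a label sequence $\ell\in[N]^M$, let $a_\ell(\theta)\in[0,1]$ be the acceptance probability on input $\mathcal R(\theta)$. Then
$$
A(u)=\mathbb E_\ell\int a_\ell(\varphi_{\ell_1},\dots,\varphi_{\ell_M})\prod_{j=1}^N(1+u\cos k\varphi_j)\,d\varphi .
$$
Hence $A'(u)=\mathbb E_\ell\sum_jD(\ell,j)$, where $D(\ell,j)$ is the same integral with the $j$-th factor replaced by $\cos k\varphi_j$.

We have $|D(\ell,j)|\le1$. Since $a_\ell$ has degree at most one in each argument, $D(\ell,j)=0$ unless $j$ occurs at least $k$ times. The expected number of such labels is at most
$$
\mathcal K:=M^k/N^{k-1}.
$$
Thus (A1) already gives $M\ge cN^{1-1/k}\ge c\sqrt N$.

If $M\ge N^{1-1/(2k)}$, the theorem holds because $\Delta\le\log N$. Otherwise, let $T=4^L$ be the largest power of four not exceeding $N^{1/(4k)}$. Pad $M$ to a multiple of $T$, which at most doubles it, and divide the stream into windows of length $T$. For large $N$ we still have $M\le N$.

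Call a label *good* if all of the following hold:

- It occurs exactly $k$ times.
- Its last $k-1$ occurrences lie after the window containing its first occurrence.
- Every other label in that window occurs only once in the whole stream.

By a union bound, the expected number of labels that occur at least $k$ times and are not good is at most
$$
\mathcal K\Big(\frac MN+\frac TM+\frac{TM}N\Big)\le C\mathcal K N^{-1/(4k)}.\tag{A2}
$$

To sum the good terms, fix a window $W$ and a set $K$ of $k-1$ later positions. Fix also the labels outside $K$, in such a way that each label in $W$ occurs only once among them. For $s\in W$, let $\ell^s$ be the sequence obtained by filling $K$ with the label $j_s$ at position $s$. Every pair consisting of a sequence and a good label arises exactly once as $(\ell^s,j_s)$.

Two replacements leave $D(\ell^s,j_s)$ unchanged, because $a_\ell$ has degree at most one in each argument. First, the phases of the labels in $W$ that occur once may be taken uniform, since $k\ge2$. Second, the $k$ positions in $\{s\}\cup K$ may be given independent uniform phases, with $\cos k\varphi_{j_s}$ replaced by the cosine of their sum. Therefore
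$$
D(\ell^s,j_s)=\mathbb E\,\operatorname{Re}\Big(e^{-i\sum_{t\in K}\theta_t}\operatorname{Tr}[E^s\Omega_s]\Big).
$$
Here the expectation is over the phases outside $W$, and $0\le E^s\le I$ is the acceptance operator of the rest of the protocol.

The law of these phases does not depend on $s$. Neither does $\Omega$, because the sequences $\ell^s$ agree up to the end of $W$. Since $L=\Theta(\log N)$, Lemma A.2 yields
$$
\sum_{s\in W}|D(\ell^s,j_s)|\le CTe^{-c\Delta}.
$$

There are at most $(M/T)M^{k-1}N^{M-k+1}$ choices of the fixed data, and every label sequence has probability $N^{-M}$. The good terms thus contribute at most $C\mathcal Ke^{-c\Delta}$. Together with (A2), this gives $|A'(u)|\le C\mathcal Ke^{-c\Delta}$ for all $u\in[0,1]$.

By (A1), $\mathcal K\ge ce^{c\Delta}$. Taking $k$-th roots proves the theorem. ∎

## Appendix B: Proof of Theorem IV.2: upper bound

It suffices to estimate each $\bar F^{(k)}(\mathcal E_a,\mathcal E_b)$ to error $\epsilon/4$ with failure probability $\delta/3$. Below, "small" means a sufficiently small constant for these budgets.

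### 1. Very small memory

Choose a uniform label for each ensemble. Wait for the first, store its state, wait for the second, and perform a SWAP test with outcome $\pm1$. Do this $k$ times with the same two labels. The product of the outcomes is unbiased for $\bar F^{(k)}$ and takes $2kN$ samples in expectation.

Constantly many repetitions and Markov's inequality give $M_k(N,d,1)=O(N)$. This proves the theorem for $S=O(\log N)$, where $\Delta=\Theta(\log N)$, and for bounded $N$. From now on, $N$ is large and $S\ge C_0\log N$ for a large constant $C_0$.

### 2. Reduction to an unknown subspace of constant dimension

Let $\bar\rho$ be the average state of $\mathcal E_a$. A sample with its label ignored is a copy of $\bar\rho$.

Choose a small $\lambda>0$ and a threshold $\lambda'$ uniformly in $[\lambda,2\lambda]$. Let $V$ be spanned by the eigenvectors of $\bar\rho$ with eigenvalue above $\lambda'$. Write $\Pi$ for its projector, $Q=I-\Pi$, and $r=\dim V\le1/\lambda$. Since $\|Q\bar\rho Q\|\le2\lambda$,
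$$
\Big|\bar F^{(k)}-\mathbb E|\langle\psi|\Pi|\phi\rangle|^{2k}\Big|\le2k\big(\mathbb E|\langle\psi|Q|\phi\rangle|^2\big)^{1/2}\le2k\sqrt{2\lambda}.\tag{B1}
$$

At most $2/\lambda$ eigenvalues are at least $\lambda/2$. For $g_0\le\lambda/2$, the probability that some eigenvalue lies within $g_0$ of $\lambda'$ is therefore at most $4g_0/\lambda^2$. Take $g_0$ small and assume that this gap holds.

*Finding $r$.* There is a polynomial $p$ of bounded degree and coefficients that approximates $x^{-1}\mathbf 1\{x>\lambda'\}$ within $1/4$ on $[0,1]$ outside the gap. Then $|\operatorname{Tr}\bar\rho\,p(\bar\rho)-r|\le1/4$. Cyclic-shift tests for $\operatorname{Tr}\bar\rho^j$ [21] thus determine $r$, with small failure probability, from $O(1)$ samples and registers. If $r=0$, output zero.

*Filtering.* Controlled $e^{\pm i\bar\rho t}$ can be implemented to diamond error $\nu$ with $O(t^2/\nu)$ copies of $\bar\rho$, consumed one at a time [12,13]. Run phase estimation, record whether the eigenvalue exceeds $\lambda'$, and uncompute. Because the gap is constant, this implements the projective instrument $\{\Pi,Q\}$ to diamond error $\nu$. It uses $\nu^{-O(1)}$ samples, $O(1)$ registers and $O(\log(1/\nu))$ control qubits.

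*Invariant operations.* Consider an instrument on $V^{\otimes n}$ and an ancilla whose Kraus operators commute with $U^{\otimes n}$ for every unitary $U$ of $V$. By Schur–Weyl duality, these operators act only on the ancilla and on the symmetric-group factors of the blocks with at most $r$ rows. The same operators on the corresponding blocks of $(\mathbb C^d)^{\otimes n}$, completed arbitrarily on the other blocks, implement the instrument. This requires knowing $r$, but not $V$.

### 3. Tokens and hubs

We use the following result on unitary estimation [10,11]. For each $r$ and all sufficiently large $n$, there are a state $|\Phi_n\rangle\in(\mathbb C^r)^{\otimes n}\otimes(\mathbb C^r)^{\otimes n}$ and a measurement with the following property. For $g\in U(r)$, measuring
$$
|g;n\rangle:=(g^{\otimes n}\otimes I)|\Phi_n\rangle
$$
returns $\hat g=g\xi$, up to an irrelevant phase. The law of $\xi$ is independent of $g$, is invariant under conjugation, and satisfies $\mathbb E|\operatorname{Tr}\xi|^2\ge r^2-C_r/n^2$.

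Let $\mathcal N_\eta(X)=\eta X+(1-\eta)\operatorname{Tr}(X)I/r$. By Schur's lemma,
$$
\mathbb E\,\xi X\xi^\dagger=\mathbb E\,\xi^\dagger X\xi=\mathcal N_{\eta_n}(X),\qquad\eta_n=\frac{\mathbb E|\operatorname{Tr}\xi|^2-1}{r^2-1}.
$$
For $r=1$ set $\eta_n=1$. There is a constant integer $n_*$ such that $\eta_n\ge e^{-n_*^2/n^2}$ for all $n\ge n_*$.

A *token* of size $n$ is $|g;n\rangle$ for an isometry $g:\mathbb C^r\to V$. It fits in $2n$ registers. We need two measurements.

* **Comparison.** Measure two tokens for $g_1,g_2$ and keep only $\hat g_1^\dagger\hat g_2=\xi_1^\dagger g_1^\dagger g_2\xi_2$.
* **Readout.** Filter a sample. If it is rejected, set $X=0$. Otherwise measure it with the uniform POVM $\{r|w\rangle\langle w|\,dw\}$ on $V$, measure a token, and keep only $X=(r+1)\hat g^\dagger|w\rangle\langle w|\hat g-I$.

After filtering, the law of each retained outcome is unchanged when one unitary of $V$ is applied to all the $V$-registers. We may therefore twirl both POVMs over the unitaries of $V$ without changing these laws. Both then become invariant operations.

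For a sample $\psi=|\psi\rangle\langle\psi|$, the Haar identity $\int r\langle w|\psi|w\rangle\big((r+1)|w\rangle\langle w|-\Pi\big)dw=\Pi\psi\Pi$ gives
$$
\mathbb E X=\mathcal N_{\eta_n}(g^\dagger\psi g).\tag{B2}
$$

A *hub* is a collection of tokens for one Haar-random isometry $g$. Its state is $\Xi=\int\bigotimes_i|g;n_i\rangle\langle g;n_i|\,dg$.

**Lemma B.1 (Hub preparation).** A hub of total size $n$ can be prepared to trace error $O(\nu)$ using $(e^n/\nu)^{O(1)}$ fresh samples and $O(n+\log(1/\nu))$ registers.

*Proof.* Suppose first that the filter is exact. Filter $r$ copies of $\bar\rho$ and project them onto the antisymmetric subspace. This succeeds with probability $\det(\bar\rho|_V)\ge\lambda^r$, and any one of the registers is then in the state $\Pi/r$.

Prepare $n$ such registers and $n$ maximally mixed $r$-dimensional ancillas. The Kraus operators $\sqrt\Xi$ and $\sqrt{I-\Xi}$ are invariant. The first outcome has probability $r^{-2n}$ and leaves the state $\Xi$.

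One attempt thus succeeds with probability at least $e^{-Cn}$. Make up to $\lceil e^{Cn}/\nu\rceil$ attempts, reusing the workspace. Implement each filter with error $\nu$ divided by the total number of filter calls. ∎

### 4. The tree protocol

Choose $m=2^L$ with $N^{1-1/k}\le m<2N^{1-1/k}$, and an integer $R\ge1$. The root has $2k$ children, each heading a complete binary tree of height $L$. The edge above a node of height $\ell\in\{0,\dots,L\}$ has size
$$
n_\ell=n_*\min\{\lceil(\ell+1)^{2/3}\rceil,\ R\}.
$$
The hub of a node has one token of the appropriate size for each incident edge. A leaf has an additional token of size $n_0$.

One run traverses the tree depth first. On entering a node, prepare its hub and, unless it is the root, compare the two tokens of the edge to its parent. Record $\hat g_{\rm parent}^\dagger\hat g_{\rm child}$. At a leaf, draw a *data sample*, record its label, and perform the readout. Data samples come from $\mathcal E_a$ in the first $k$ subtrees and from $\mathcal E_b$ in the other $k$.

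For a leaf, let $U_0,\dots,U_L$ be the comparison outcomes on its path to the root. Compute classically
$$
Y=\mathcal N_v^{-1}\big(U_L\cdots U_0\,X\,U_0^\dagger\cdots U_L^\dagger\big),\qquad v:=\eta_{n_0}\prod_{\ell=0}^L\eta_{n_\ell}^2 .
$$
Since $\sum_\ell(\ell+1)^{-4/3}<\infty$,
$$
v\ge e^{-C(1+L/R^2)},\qquad\|Y\|\le C/v.\tag{B3}
$$

*Unbiasedness.* Assume for now that hubs and filters are exact. Condition on the data labels and on the isometries of all hubs. The tokens are then in a product state, and each is measured at most once. All recorded outcomes are therefore independent.

Depolarizing maps commute with unitary conjugation, and their parameters multiply. The isometries along the path telescope, so (B2) gives
$$
\mathbb EY=g_{\rm root}^\dagger\,\psi\,g_{\rm root}.
$$
The matrices $Y$ from different subtrees use disjoint tokens and are conditionally independent.

*Collisions.* Let $G$ count the labels that occur among the data samples of each of the first $k$ subtrees. Since $m\le N$, we have $\mathbb EG\ge N(m/2N)^k\ge2^{-k}$. The indicators for distinct labels are negatively correlated, so $\mathbb EG^2\le\mathbb EG+(\mathbb EG)^2$. Hence $\Pr[G>0]\ge(2^k+1)^{-1}$. The same holds independently for the last $k$ subtrees.

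If both groups contain such a label, choose one uniformly from each group. Otherwise discard the run. By symmetry, the two chosen labels are independent and uniform on $[N]$.

In subtree $l$, let $Y_l$ belong to the first leaf with the chosen label, and set
$$
Z=\prod_{l=1}^k\operatorname{Tr}(Y_lY_{k+l}).
$$
Since $g_{\rm root}g_{\rm root}^\dagger=\Pi$, we obtain
$$
\mathbb EZ=\mathbb E|\langle\psi|\Pi|\phi\rangle|^{2k},\qquad|Z|\le Cv^{-2k}.\tag{B4}
$$

*Implementation error.* Prepare hubs at height $\ell$ with error $\nu_\ell=\nu_0/(\ell+1)^2$, counting the root as height $L+1$. Filter data samples with error $\nu_0$.

No quantum operation depends on the data labels. Conditional on those labels, $Z$ depends only on $2k$ data samples and the hubs on their paths. All other systems can be traced out. The law of $Z$ is thus within total variation distance $O(\sum_\ell\nu_\ell)=O(\nu_0)$ of its ideal law.

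Taking $\nu_0=cv^{2k}$ makes the bias small. By (B1), (B4) and Hoeffding's inequality, averaging $Z$ over the retained runs among $O(v^{-4k})$ independent runs gives the required estimate.

*Resources.* There are $O(m2^{-\ell})$ hubs at height $\ell$, each of size $O((\ell+1)^{2/3})$. By Lemma B.1, the number of samples in one run is at most
$$
Cm\,\nu_0^{-C}\sum_{\ell\ge0}2^{-\ell}(\ell+1)^Ce^{C(\ell+1)^{2/3}}\le Cm\,v^{-C}.
$$
By (B3), the total over all runs is at most $CN^{1-1/k}e^{CL/R^2}$.

Only hubs on the current root-to-node path have tokens still to be used. These occupy $O(RL)$ registers. The workspace is $O(R+\log(1/\nu_{L+1}))=O(RL)$ registers as well.

For $C_0$ large, we can therefore take an integer $R\ge1$ with $R=\Theta(S/L)$. Then $L/R^2=O(\Delta)$, which proves the theorem. ∎

### 5. Proof of Proposition IV.4

Measuring $O(d/\lambda^2)$ copies of $\bar\rho$ separately with the uniform POVM gives, with small failure probability, a Hermitian estimate within $\lambda/2$ in operator norm [14]. Let $V$ be spanned by its eigenvectors with eigenvalue above $\lambda$. Then $\dim V\le2/\lambda$ and $\|Q\bar\rho Q\|\le2\lambda$, so (B1) holds.

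Now $V$ is known. Each data sample can be filtered and read out in a fixed basis of $V$, with no tokens and no quantum memory. The estimator (B4) applies with $v=1$ and uses $O(N^{1-1/k})$ further samples. ∎

## Appendix C: Auxiliary Fourier inequality

Constants in this appendix are absolute. Let $T=4^L$ with $L\ge1$, and let $e_s(z)=z_sz_{s+1}\cdots z_T$ on the torus $\mathbb T^T$.

**Lemma C.1.** Let $J\ge1$ be an integer and let $f$ be a trigonometric polynomial on $\mathbb T^T$. Put $\hat f_s=\int f\,\overline{e_s}\,dz$. Let $f^{(s)}$ be the sum of the terms of $f$ in which the exponent of $z_s$ exceeds $J$. Then
$$
\frac1T\sum_{s=1}^T|\hat f_s|\le e^{-c\min\{L,\,L^3/J^2\}}\|f\|_1+T^2\max_s\|f^{(s)}\|_1 .
$$

*Proof.* We multiply each $e_s$ by a function that is invisible to polynomials of degree at most $J$ in $z_s$. The multipliers are chosen to make the average of the resulting functions uniformly small.

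*Step 1: Admissible multipliers.* Let $0<\sigma\le\sigma_0$, where $\sigma_0$ is a small constant. Introduce a further variable $\omega=e^{i\tau}$, with $\tau\in[-\pi,\pi]$. Let $\mu$ be the Poisson measure at $\omega_0=1-\sigma^3$. Thus $\int g\,d\mu=g(\omega_0)$ for every $g$ in the algebra $H^\infty$ of bounded analytic functions on the disk.

The density of $\mu$ is comparable to $\sigma^3/(\sigma^6+\tau^2)$. Hence
$$
\int\tau^2d\mu\le C\sigma^3,\qquad\mu(|\tau|>\sigma)\le C\sigma^2,\qquad\mu(|\tau|>3\sigma)\ge c\sigma^2.\tag{C1}
$$

Call a bounded measurable function $\Gamma(z,\omega)$ *$s$-admissible* if the following holds after the substitution $z_s=\zeta\omega$. For almost every $\zeta$ and $(z_t)_{t\ne s}$, it is an $H^\infty$ function of $\omega$ with value $1$ at $\omega_0$. Products of $s$-admissible functions are $s$-admissible.

For every such $\Gamma$,
$$
\iint\overline{(f-f^{(s)})}\;e_s\,\Gamma\,\omega^J\,dz\,d\mu=\omega_0^J\,\overline{\hat f_s}.\tag{C2}
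$$
Indeed, after the substitution, $\overline{(f-f^{(s)})}\,e_s\,\omega^J$ contains only nonnegative powers of $\omega$. Integrating over $\omega$ first shows that $\Gamma$ can be replaced by $1$. Undoing the substitution gives (C2), since removing $f^{(s)}$ does not change $\hat f_s$.

*Step 2: Two weights.* Write $|x|_{\mathbb T}$ for the distance from $x$ to $2\pi\mathbb Z$. Let $\phi(\tau)$ be any measurable real function, and set $q(x,\tau)=|x+\phi(\tau)|_{\mathbb T}^2$.

We construct weights $a_1,a_3$ with values in $[1/2,3]$ and $a_1+a_3=2+q/10$ such that, for all $x$ and $y$,
$$
\int\log a_1(x,\tau)\,d\mu\ge\gamma,\qquad\int\log a_3(y+\tau,\tau)\,d\mu\ge\gamma.\tag{C3}
$$
Here $\gamma=c\sigma^2$, with $c$ independent of $\phi$.

Let $Q_1(x)=\int q(x,\tau)\,d\mu$ and $Q_3(y)=\int q(y+\tau,\tau)\,d\mu$. Let $x_0$ be the smallest minimizer of $Q_1$ in $[0,2\pi)$. The triangle inequality in $L^2(\mu)$ and (C1) give
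$$
|x-x_0|_{\mathbb T}\le2\sqrt{Q_1(x)},\qquad\sqrt{Q_3(x)}\ge\sqrt{Q_1(x)}-C\sigma^{3/2}.
$$
For small $\sigma_0$, it follows that
$$
Q_1(x),\,Q_3(x)\ge\sigma^2/16\quad\text{whenever }|x-x_0|_{\mathbb T}>\sigma.\tag{C4}
$$

Define $\chi(x,y)=\mathbf 1\{|x-x_0|_{\mathbb T}\le\sigma,\ |y-x_0|_{\mathbb T}>2\sigma\}$. With $y=x-\tau$ and a small constant $\kappa\in(0,1/2]$, set
$$
\eta=\kappa[\chi(x,y)-\chi(y,x)],\qquad a_1=(1+\eta)\Big(1+\frac q{20}\Big),\qquad a_3=(1-\eta)\Big(1+\frac q{20}\Big).
$$

Fix $x$. If $|x-x_0|_{\mathbb T}\le\sigma$, then $\eta\ge0$, and $\eta=\kappa$ whenever $|\tau|>3\sigma$. By (C1), the first integral in (C3) is at least $c\sigma^2\log(1+\kappa)$.

If $|x-x_0|_{\mathbb T}>\sigma$, then $\eta<0$ is possible only for $|\tau|>\sigma$. We have $\log(1+q/20)\ge q/30$ and $\log(1-\kappa)\ge-2\kappa$. By (C1) and (C4), the integral is at least $\sigma^2/480-2C\kappa\sigma^2$.

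A small $\kappa$ gives the first inequality in (C3). The second follows in the same way by fixing $y$, exchanging the roles of $x$ and $y$, and using $Q_3$.

*Step 3: Outer functions.* For a weight $a(\tau)$ with values in $[1/2,3]$, the outer function $O_a\in H^\infty$ has boundary modulus $a$. It satisfies $|O_a(\omega_0)|=\exp\int\log a\,d\mu$.

Apply this to $\tau\mapsto a_1(x,\tau)$ and to $\tau\mapsto a_3(y+\tau,\tau)$, and divide by the values at $\omega_0$. We obtain functions $g_1(x;\cdot)$ and $g_3(y;\cdot)$ in $H^\infty$, both equal to $1$ at $\omega_0$. By (C3), both are bounded by $3$, and almost everywhere
$$
|g_1(x;\omega)|+|g_3(x-\tau;\omega)|\le e^{-\gamma}(2+q/10).\tag{C5}
$$
The explicit choice of $x_0$ and the integral formula for outer functions make this construction measurable in any parameters on which $\phi$ depends measurably.

*Step 4: Induction over intervals.* Choose unimodular numbers $c_s$ with $c_s\overline{\hat f_s}=|\hat f_s|$, and put $b=(1+e^{-\gamma})/2$.

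For every $4$-adic interval $I\subseteq[T]$ of length $4^\ell$, we construct $s$-admissible functions $\Gamma^I_s$ for $s\in I$. They depend only on $(z_t)_{t\in I}$ and $\omega$, and satisfy
$$
|\Gamma_s^I|\le3^\ell,\qquad|F_I|\le b^\ell,\qquad\text{where }F_I:=\frac1{|I|}\sum_{s\in I}c_se_s\Gamma^I_s .
$$
For $\ell=0$, take $\Gamma^I_s=1$.

For $\ell\ge1$, split $I$ into consecutive quarters $I_1,\dots,I_4$, and write $F_i=F_{I_i}$. Put $e^{ix}=\prod_{t\in I_3}z_t$. By the form of $e_s$,
$$
F_2\overline{F_4}=e^{ix}B,
$$
where $B$ depends only on $\omega$ and the variables in $I_2\cup I_4$. Freeze those variables and apply Steps 2 and 3 with $\phi(\tau)=\arg B$, taking $\arg0=0$.

The quantity $|F_2+F_4|$ is convex in the two moduli when their relative phase is fixed. Therefore
$$
|F_2+F_4|\le b^{\ell-1}\max\{1,\,2\cos(\sqrt q/2)\}\le b^{\ell-1}(2-q/10).\tag{C6}
$$
The last inequality uses $q\le\pi^2<10$ and $2\cos(t/2)\le2-t^2/\pi^2$ for $|t|\le\pi$.

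Multiply the functions $\Gamma_s^{I_1}$ by $g_1(x;\omega)$ and the functions $\Gamma_s^{I_3}$ by $g_3(x-\tau;\omega)$. Leave the others unchanged.

For $s\in I_1$, the new factor is $s$-admissible because it does not involve $z_s$. For $s\in I_3$, it is $s$-admissible because $x-\tau$ is independent of $\omega$ after the substitution $z_s=\zeta\omega$. By (C5) and (C6),
$$
|F_I|\le\frac{b^{\ell-1}}4\Big[2-\frac q{10}+e^{-\gamma}\Big(2+\frac q{10}\Big)\Big]\le b^\ell .
$$
This completes the induction.

*Step 5: Choice of $\sigma$.* Apply (C2) with $\Gamma=\Gamma_s^{[T]}$, multiply by $c_s$, and average over $s$. This gives
$$
\frac1T\sum_s|\hat f_s|\le\omega_0^{-J}\Big(b^L\|f\|_1+3^L\max_s\|f^{(s)}\|_1\Big).
$$
We have $b^L\le e^{-c_1\sigma^2L}$ for a constant $c_1\in(0,1]$, and $\omega_0^{-J}\le e^{2\sigma^3J}$. Choose
$$
\sigma=\min\Big\{\sigma_0,\ \frac{c_1L}{4J}\Big\}.
$$
Then $\omega_0^{-J}\le e^{c_1\sigma^2L/2}\le T$. The coefficient of $\|f\|_1$ is at most $e^{-c_1\sigma^2L/2}\le e^{-c\min\{L,L^3/J^2\}}$, and the other coefficient is at most $T\cdot3^L\le T^2$. ∎
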